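# Filtering Heavy Tails Out of a Data Stream

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for heavy-tailed change-point detection compute a separate robust estimate for every time window they inspect. We ask whether the stream can instead be cleaned once, online, so that its ordinary sums over all windows have Gaussian tails at all confidence levels. We show that it can, in any dimension, for independent samples with bounded second moment whose means move arbitrarily in a known bounded set. The filter clips each sample and pays the excess back through a binary tree, using logarithmic memory. We then determine exactly how much variance a filter must add. The optimal inflation factor is $1$ if only windows with a constant mean are covered, and $\kappa_\star\approx1.1957$ if all windows are. Detection and segmentation methods designed for Gaussian noise can then be run on the filtered stream.

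## 1 Introduction

Most methods for online change-point detection (OCPD) read the data through sums over time windows. Under sub-Gaussian noise these sums concentrate at every scale and every confidence level, which gives finite-sample bounds on the false-positive rate (FPR) and the delay [Maillard, 2019]. Under a second moment assumption they do not.

The usual remedy is to replace each window average by a robust estimate. Sankararaman and Narayanaswamy [2023], whose setting we adopt, run one clipped-SGD chain from every possible starting time. Shekhar and Ramdas [2023] use confidence sequences, and Tang et al. [2026] compute a robust estimate on each window. For a single sample with constant mean, the Gaussian constant is attainable at a prescribed confidence level [Catoni, 2012; Lee and Valiant, 2022; van Parys and Zwart, 2026]. With known variance, one estimator can serve all levels up to a constant factor [Devroye et al., 2016]. Such estimates are not additive across windows, so they do not define a stream that another algorithm could read.

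Two earlier constructions do output a stream. Brown et al. [2008] replace fixed bins by their medians, which tracks the median rather than the mean. U-Clip [Elesedy and Hutter, 2023] adds the clipped part of each gradient to the next one, and its analysis assumes bounded inputs.

We seek a single transformation that *(i)* is causal, *(ii)* knows neither the window nor the confidence level, *(iii)* allows skewed and non-identically distributed noise, *(iv)* is dimension free, and *(v)* makes every window sum sub-Gaussian. To our knowledge this problem has not been posed before.

### 1.1 Main Contributions

We give a filter with all five properties that uses $O(\log t)$ vectors of memory and a constant amortized number of vector operations per sample (Theorem 3.1). Its guarantee contains no logarithm of the time or of the window length.

We then find the optimal constants (Theorems 3.2 and 3.3). On windows with a constant mean, heavy tails cost nothing to first order. Covering drifting means as well costs a factor

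$$\kappa_\star:=1+\sup_{y\neq0}\frac{2\left(y-\ln(1+y+y^2/2)\right)}{y^2}\approx1.1957 \tag{1}$$

in variance. The supremum is attained near $y=2.2$. We also show that the bounded mean set and the remainder term in our guarantee are necessary. Section 4 applies the filters to detection and segmentation.

## 2 Problem Setup

Independent random vectors $X_1,X_2,\dots\in\mathbb R^d$ with means $\theta_t$ arrive one at a time. A *window* is an integer interval $I=(s,t]$. It is *flat* if the mean is constant on it. For any sequence $Z$ we write $Z(I)=\sum_{t\in I}Z_t$.

### 2.1 Assumptions

**Assumption 2.1.** All $\theta_t$ lie in a known compact convex set $\Theta$ of diameter at most $G$.

**Assumption 2.2.** $\mathbb E\|X_t-\theta_t\|^2\le\sigma^2$ for all $t$, where $\sigma$ is known.

We call such streams *admissible*. Since $G$ is only an upper bound, we take $G\ge\sigma$.

### 2.2 Performance Measures

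A *filter* outputs at each time $t$ a vector $Y_t$ that is a measurable function of $X_{1:t}$.

**Definition 2.3.** A filter is *$(\kappa,C,\lambda_0)$-Gaussian on all windows* if, for every admissible stream, every window $I=(s,t]$ and every $\lambda\in[0,\lambda_0]$,

$$\mathbb E\left[e^{\lambda\|Y(I)-\theta(I)\|}\,\middle|\,X_{1:s}\right]\le\exp\left(\tfrac12\kappa\sigma^2\lambda^2|I|+C\right).$$

It is *Gaussian on flat windows* if this holds whenever $I$ is flat.

Scalar Gaussian noise satisfies this with $\kappa=1$ and $C=\ln2$. By Chernoff's bound, with probability at least $1-e^{C-L}$,

$$\frac{\|Y(I)-\theta(I)\|}{|I|}\le r(|I|,L),\qquad r(h,L):=\min_{0<\lambda\le\lambda_0}\left(\frac{\kappa\sigma^2\lambda}2+\frac L{\lambda h}\right)\le\sigma\sqrt{\frac{2\kappa L}h}+\frac L{\lambda_0h}. \tag{2}$$

Because the bound is conditional, it also multiplies across disjoint windows $I_1,\dots,I_q$. For $|\lambda_j|\le\lambda_0$,

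$$\ln\mathbb E\exp\Big\|\sum_j\lambda_j\big(Y(I_j)-\theta(I_j)\big)\Big\|\le\frac{\kappa\sigma^2}2\sum_j\lambda_j^2|I_j|+Cq. \tag{3}$$

This covers CUSUM contrasts, Haar coefficients and all other step-function statistics. Our question is the following.

> *Do Gaussian filters exist under Assumptions 2.1 and 2.2, and how small can $\kappa$ be?*

## 3 Online Robust Filtering

Let $\Pi_\Gamma$ denote projection onto $\Gamma$, and let $\mathrm{clip}(x,R)=x\min(1,R/\|x\|)$. Fix $m\in\mathbb N$ and put $n_k=2^km$. The *blocks of level $k\ge0$* are the windows $(in_k,(i+1)n_k]$, $i\ge0$. A block $B$ of positive level has two halves $B'$ and $B''$. We write $B^+$ for the next block of the same level.

---

**Algorithm 1: Clip and repay**

**Input:** $m$, a radius $\tau$, a cap $\rho$, and for each block $B$ a statistic $T(B)$ of its samples.

At each time $t$:

1. Set $U_t=\Pi_\Theta X_t+\mathrm{clip}(X_t-\Pi_\Theta X_t,\tau)$.
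2. Output $Y_t=U_t+\sum_B c(B)/|B|$, summed over the blocks $B$ of positive level with $t\in B^+$.
3. For each block $B$ ending at $t$, in increasing order of level:
   - at level $0$, set $S(B)=U(B)$;
   - otherwise set $c(B)=\mathrm{clip}\big(T(B)-S(B')-S(B''),\ \rho\sigma\sqrt{|B|}\big)$ and $S(B)=S(B')+S(B'')+c(B)$.

---

Each block corrects the estimates of its two halves by a bounded amount, and this correction is paid out evenly over the next block. The simplest choice of $T(B)$ is the raw sum.

**Theorem 3.1.** *With $T(B)=X(B)$, $m=\lceil G^2/\sigma^2\rceil$, $\tau=\sigma\sqrt m$ and $\rho=1$, Algorithm 1 is $(64,\,3,\,1/(10G))$-Gaussian on all windows. Moreover, $\|Y_t-\theta_t\|\le5G$ for all $t$.*

The proof is in Appendix B. This filter only needs the unpaid excess $X(B)-S(B)$ and the current payment at each level. It is updated like a binary counter, which gives the costs stated in Section 1.1.

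Better block statistics give the optimal constants.

**Theorem 3.2.** *There is a universal constant $K$ such that the following holds for every $\varepsilon\in(0,1]$, with $C=K\varepsilon^{-2}\ln(e/\varepsilon)$ and $\lambda_0=\varepsilon^3/(KG)$.*

*(a) An instance of Algorithm 1 is $(1+\varepsilon,C,\lambda_0)$-Gaussian on flat windows.*

*(b) An instance of Algorithm 1 is $(\kappa_\star+\varepsilon,C,\lambda_0)$-Gaussian on all windows.*

The proof is in Appendix C. These two instances store the samples of their current blocks. We have not optimized $K$ or the constants in Theorem 3.1.

**Remark (why the excess is repaid).** Let $\Theta=[-1,1]$, and let $X_t$ equal $x$ with probability $0.01$ and $0$ otherwise. Projected SGD clipped at $2G=4$ has the same law for $x=6$ as for $x=10$, although the means differ. So the vanishing error bound of Sankararaman and Narayanaswamy [2023, Theorem 3.1] cannot hold as stated for skewed noise. We do not use it.

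**Remark (related constructions).** Carrying a residual forward is the idea behind error feedback and U-Clip. Dyadic trees of partial sums are standard in private counting [Dwork et al., 2010]. What we add is a separate repayment at each scale, at rate at most $\rho\sigma/\sqrt{|B|}$. An outlier of size $x$ is thereby spread over about $x^2/\sigma^2$ steps, and bounded variance says that on average there is time for this.

### 3.1 Lower bounds

**Theorem 3.3.** *Let $d=1$, $\sigma=1$ and $\Theta=[-G/2,G/2]$ with $G\ge2$. Let $\kappa,C<\infty$ and $\lambda_0>0$ be arbitrary.*

*(a) A filter that is $(\kappa,C,\lambda_0)$-Gaussian on flat windows has $\kappa\ge1$.*

*(b) A filter that is $(\kappa,C,\lambda_0)$-Gaussian on all windows has $\kappa\ge\kappa_\star$.*

*(c) In either case, if $G^2>8\kappa\ln G$ then $\lambda_0<4\ln(G)/G$. In particular, no Gaussian filter exists for $\Theta=\mathbb R$.*

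*(d) If a filter satisfies (3) on flat windows with a finite $\varphi(q)$ in place of $Cq$, then $\inf_q\varphi(q)/q>0$.*

The proof is in Appendix D. The reason for (b) is that, under drift, a filter cannot tell whether small fluctuations are signal or noise. It therefore cannot tell how much variance is left over for outliers. Part (d) shows that the error vector $Y-\theta$ cannot be made sub-Gaussian in all directions: a constant must be paid for each piece of a step function.

## 4 Change-Point Detection Algorithm

Let $\pi_i=1/\log_2(i+1)-1/\log_2(i+2)$, so that $\sum_{i\ge1}\pi_i=1$. To a window $I=(s,t]$ attach the closed ball with centre $Y(I)/|I|$ and radius $r\big(|I|,\,C+\ln\frac1{\delta\pi_{s+1}\pi_{|I|}}\big)$.

Let $t_0$ be the time of the last alarm, initially $0$. Raise an alarm at time $t$ if, for some $s\in(t_0,t)$, the balls of $(t_0,s]$ and $(s,t]$ are disjoint. This is the test of Sankararaman and Narayanaswamy [2023], now applied to plain averages of one stream.

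### 4.1 False-positive and delay guarantees

**Corollary 4.1.** *Use the filter of Theorem 3.2(a).*

*(i) With probability at least $1-\delta$, the mean changes between every two consecutive alarms and before the first one. Hence the FPR, the expected fraction of false alarms, is at most $\delta$.*

*(ii) Fix $\delta,\delta'$ and $0<\Delta\le\sigma^2\lambda_0$, and suppose the only change has size $\Delta$ and occurs just after time $n$. With probability at least $1-\delta-\delta'$, the first alarm falls in $(n,n+\mathcal D]$, where*

$$\mathcal D=(2+2\varepsilon+o(1))\,\frac{\sigma^2\ln n}{\Delta^2}\qquad(n\to\infty).$$

**Remark.** The constant $2$ cannot be lowered even for scalar Gaussian data. Split $(N,2N]$ into windows of length $\mathcal D$. With no change, one of them contains the first alarm with probability $O(\mathcal D/N)$. Put the change at the start of that window. By the Neyman–Pearson lemma, the probability of a first alarm there still tends to $0$ if $\mathcal D\le(2-\eta)\sigma^2\Delta^{-2}\ln N$ for a fixed $\eta>0$.

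### 4.2 Change-point localization

Additivity matters most when many changes are fitted jointly. For a sequence $f=f_{1:N}$, let $q(f)$ be its number of constant pieces and let $\|f\|^2=\sum_t\|f_t\|^2$. Penalized least squares, which is solved by dynamic programming, needs no modification.

**Corollary 4.2.** *Use the filter of Theorem 3.1. Let $p=1600G^2\ln(18N)$, and let $\widehat\theta$ minimize $\|Y-f\|^2+p\,q(f)$. For every admissible stream and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\|\widehat\theta-\theta\|^2\le\inf_f\left\{3\|f-\theta\|^2+4p\,q(f)\right\}+3200G^2\ln(1/\delta).$$

Both corollaries are proved in Appendix E.

## 5 Conclusions

A stream with bounded means and bounded variance can be cleaned once, online, for all windows and all confidence levels. The optimal variance inflation is $1$ on flat windows and $\kappa_\star$ on all windows. Our results are theoretical, and we have not tested the filters on data. We do not know whether the optimal constants can be reached with the logarithmic memory of Theorem 3.1, or whether the gap of $\ln(G/\sigma)$ in the range of $\lambda_0$ can be closed.

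## A Useful Inequalities

In Appendices A–D we rescale so that $\sigma=1$, and we put $\xi_t=X_t-\theta_t$.

If $\Pi$ is the projection onto a closed convex set, then $\Pi$ and $\mathrm{Id}-\Pi$ are both $1$-Lipschitz. Clipping is such a projection, and $U_t$ is the projection of $X_t$ onto the $\tau$-neighbourhood of $\Theta$. Since $(x-\tau)_+\le x^2/(4\tau)$,

$$\|U_t-\theta_t\|\le\min(\|\xi_t\|,\tau+G),\qquad\mathbb E\|X_t-U_t\|\le\frac1{4\tau}. \tag{4}$$

Write $e(B)=S(B)-\theta(B)$. Given a window $I$ and $k\ge0$, let $\mathcal B$ be the family of maximal blocks of level at most $k$ contained in $I$. Let $J$ be the part of $I$ they leave uncovered. Then $\mathcal B$ has at most two blocks of each level below $k$, and $|J|<2m$. Define

$$F_k:=\sum_{B\in\mathcal B}e(B)+U(J)-\theta(J)=U(I)-\theta(I)+\sum_{B\subset I,\ 1\le\mathrm{level}(B)\le k}c(B).$$

This depends only on the samples in $I$. The terms in the first expression are independent.

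**Lemma A.1.** *For every $k\ge0$ and all values of the data,*

$$\|Y(I)-\theta(I)-F_k\|\le\rho\left(11\sqrt{n_k}+(1+\sqrt2)\,|I|/\sqrt{n_k}\right).$$

*Proof.* In $Y(I)-\theta(I)-F_k$, the coefficient of $c(B)$ is

$$|B^+\cap I|/|B|-\mathbf 1\{B\subset I,\ \mathrm{level}(B)\le k\}\in[-1,1].$$

At a level $j\le k$ it vanishes unless $B$ is the last block inside $I$, or $\min I\in B\cup B^+$. That leaves at most three blocks. At a level $j>k$ the coefficients are nonnegative and sum to at most $|I|/n_j$. Since $\|c(B)\|\le\rho\sqrt{|B|}$, the norm is at most $3\rho\sum_{j\le k}\sqrt{n_j}+\rho|I|\sum_{j>k}n_j^{-1/2}$. Summing the geometric series gives the claim. ∎

The next lemma is a weighted form of the argument of Pinelis [1994].

**Lemma A.2.** *Let $v_t\in\mathbb R^d$, $w_t\in[0,1]$ and $h_t,g_t\in\mathbb R$ be adapted to a filtration $(\mathcal F_t)$, with $v_t$ and $g_t$ integrable. Suppose that, for both signs and for constants $\gamma_t$,*

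$$e^{\pm w_t\|v_t\|+h_t}\le1\pm\|v_t\|+g_t,\qquad\|\mathbb E[v_t|\mathcal F_{t-1}]\|+\mathbb E[g_t|\mathcal F_{t-1}]\le\gamma_t.$$

*Then $\mathbb E\exp\big(\|\sum_tw_tv_t\|+\sum_th_t\big)\le2\exp(\sum_t\gamma_t)$. If $\|v_t\|\le1$, the first condition holds with $w_t=1$, $h_t=0$ and $g_t=\|v_t\|^2$.*

*Proof.* Let $s,v$ be vectors with norms $a,b$, and let $c$ be the cosine of their angle. Then $\|s+wv\|^2$ is the average of $(a\pm wb)^2$ with weights $(1\pm c)/2$. As $x\mapsto\cosh\sqrt x$ is convex,

$$\cosh\|s+wv\|\le\cosh(a)\left(pe^{wb}+(1-p)e^{-wb}\right),\qquad2p-1=c\tanh a.$$

Hence $e^h\cosh\|s+wv\|\le\cosh(a)\,(1+\langle v,s'\rangle+g)$, where $s'=s\tanh(a)/a$ has norm at most $1$. Apply this with $s=\sum_{i<t}w_iv_i$, take conditional expectations successively, and use $e^x\le2\cosh x$. ∎

## B Proof of Theorem 3.1

Let $R(B)=X(B)-S(B)$. At positive levels,

$$R(B)=V-\mathrm{clip}(V,\sqrt{|B|}),\qquad V=R(B')+R(B'').$$

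By induction, $R(B)$ is $1$-Lipschitz in each sample. A $1$-Lipschitz map does not increase the total variance, and the two halves are independent. So also $\mathbb E\|R(B)-\mathbb ER(B)\|^2\le|B|$.

**Bias.** We claim that $\|\mathbb ER(B)\|\le\sqrt{|B|}/3$. At level $0$, (4) gives the bound $\sqrt m/4$. If the claim holds for both halves, then $\mathbb E\|V\|^2\le|B|+2|B|/9$. Therefore

$$\mathbb E\|R(B)\|\le\frac{\mathbb E\|V\|^2}{4\sqrt{|B|}}\le\frac{11}{36}\sqrt{|B|},$$

which proves the claim. Now

$$F_k=\xi(I)-\sum_{B\in\mathcal B}R(B)-\sum_{t\in J}(X_t-U_t). \tag{5}$$

It follows that

$$\|\mathbb EF_k\|\le\frac{|I|}{3\sqrt{n_k}}+\frac23\sum_{j<k}\sqrt{n_j}+\frac{\sqrt m}2\le\frac{|I|}{3\sqrt{n_k}}+2.2\sqrt{n_k}.$$

**Fluctuation.** By (5), $F_k$ is $2$-Lipschitz in each sample. So the increments of its Doob martingale have conditional second moment at most $4$.

Changing one sample changes one $U_t$ and at most one $c(B)$ per level. It therefore changes $F_k$ by at most $G+2\tau+2\sum_{j=1}^k\sqrt{n_j}\le7\sqrt{n_k}$, and this also bounds the increments. If $7\lambda\sqrt{n_k}\le1$, Lemma A.2 gives

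$$\mathbb Ee^{\lambda\|F_k-\mathbb EF_k\|}\le2e^{4\lambda^2|I|}.$$

**Conclusion.** Let $0<\lambda\le1/(10G)$. Since $m\le2G^2$, there is a largest $k\ge0$ with $7\lambda\sqrt{n_k}\le1$. It satisfies $1/\sqrt{n_k}<7\sqrt2\lambda$. Lemma A.1 and the bias bound give

$$\lambda\|Y(I)-\theta(I)\|\le\lambda\|F_k-\mathbb EF_k\|+28\lambda^2|I|+2.$$

The right side is independent of the samples before $I$. So the conditional exponential moment is at most $\exp(32\lambda^2|I|+3)$.

Finally, $\|Y_t-\theta_t\|\le G+\tau+(1+\sqrt2)/\sqrt m\le5G$. ∎

## C Proof of Theorem 3.2

Let $0<\varepsilon\le1/10$. We prove the theorem with $15\varepsilon$ in place of $\varepsilon$, which is enough. We use the inequality of Delyon [2009]:

$$\ln(1+y+y^2/3)\ge y-y^2/6. \tag{6}$$

It holds because the difference vanishes at $0$ and has derivative $y^3/(9+9y+3y^2)$. In particular, $\kappa_\star\le4/3$.

### C.1 The block statistics

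Consider $n$ samples whose means lie in a closed convex set $\Gamma$ of diameter at most $H$. Put

$$D_t=\mathrm{dist}(X_t,\Gamma),\qquad w_t(j)=\frac1{1+jD_t^2/n}.$$

These weights have the form used in empirical likelihood [Owen, 2001]. Let $j^*$ be the least integer $j\ge0$ with $\sum_tw_t(j)D_t^2\le(1+\varepsilon)n$. It exists because $j=n$ qualifies. Define

$$T_\Gamma=\sum_t\left[\Pi_\Gamma X_t+w_t(j^*)(X_t-\Pi_\Gamma X_t)\right].$$

**Lemma C.1.** *For $0\le\lambda\le\varepsilon^2/(2H)$,*

$$\mathbb E\exp\Big(\lambda\Big\|T_\Gamma-\sum_t\theta_t\Big\|\Big)\le\frac{12}\varepsilon\,e^{v\lambda^2n/2}.$$

*Here $v=\kappa_\star+4\varepsilon$ in general, and $v=1+2\varepsilon$ if $H\le\varepsilon$.*

*Proof.* Note that $D_t\le\|\xi_t\|\le D_t+H$. We first find $\alpha,\beta,\beta'\ge0$ such that, for $y=\pm\lambda\|\xi_t\|$,

$$\ln(1+y+\alpha y^2)\ge y-\lambda^2(\beta D_t^2+\beta'),\qquad2\big(\alpha+(1+\varepsilon)\beta+\beta'\big)\le v. \tag{7}$$

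If $H\le\varepsilon$, then $\|\xi_t\|^2\le(1+\varepsilon)(D_t^2+\varepsilon)$. By (6) we may take $\alpha=1/3$, $\beta=(1+\varepsilon)/6$ and $\beta'=\varepsilon\beta$.

In general, take $\alpha=1/2+\varepsilon$, $\beta=(\kappa_\star-1)(1+\varepsilon)^2/2$ and $\beta'=0$. If $D_t\ge H/\varepsilon$, then $\|\xi_t\|\le(1+\varepsilon)D_t$, and the first inequality follows from (1). Otherwise $|y|\le2\lambda H/\varepsilon\le\varepsilon$, and $e^y\le1+y+\alpha y^2$. The second inequality follows from $\kappa_\star\le4/3$.

Now fix $j$, and write $u=jD_t^2/n$ and $w=w_t(j)=1/(1+u)$. By concavity of the logarithm,

$$\ln(1+y+\alpha y^2+u)\ge\ln(1+u)+w\ln(1+y+\alpha y^2)\ge(1-w)+wy-\lambda^2w(\beta D_t^2+\beta').$$

So Lemma A.2 applies with

$$v_t=\lambda\xi_t,\qquad g_t=\alpha\lambda^2\|\xi_t\|^2+u,\qquad h_t=1-w-\lambda^2w(\beta D_t^2+\beta'),\qquad\gamma_t=\alpha\lambda^2+j/n.$$

Put $W_j=\sum_t(1-w_t(j))$. On the event $\{j^*=j\}$ we have three facts.

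- $T_\Gamma-\sum\theta_t=\sum w_t\xi_t+\sum(1-w_t)(\Pi_\Gamma X_t-\theta_t)$, and the last sum has norm at most $HW_j$.
- $\sum h_t\ge W_j-\lambda^2n((1+\varepsilon)\beta+\beta')$.
- If $j\ge1$, minimality gives $W_j\ge W_{j-1}=\frac{j-1}n\sum_tw_t(j-1)D_t^2\ge(1+\varepsilon)(j-1)$.

Since $(1-\lambda H)(1+\varepsilon)\ge1+\varepsilon/2$, these facts and Lemma A.2 yield

$$\mathbb E\left[e^{\lambda\|T_\Gamma-\sum\theta_t\|};\,j^*=j\right]\le2\exp\left(\tfrac12v\lambda^2n+j-(1+\varepsilon/2)(j-1)_+\right).$$

Sum over $j\ge0$ and use $1+e(1+2/\varepsilon)\le6/\varepsilon$. ∎

Set $\lambda_1=\varepsilon^3/(1200G)$ and $A=\ln(13/\varepsilon)$. We now define $T(B)$ so that

$$\mathbb Ee^{\lambda\|T(B)-\theta(B)\|}\le e^{v\lambda^2|B|/2+A},\qquad0\le\lambda\le\lambda_1. \tag{8}$$

**For part (b)**, take $T(B)=T_\Theta$. Lemma C.1 gives (8) on every block, with $v=\kappa_\star+4\varepsilon$.

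**For part (a)**, we first shrink $\Gamma$ using the median-of-means device [Nemirovski and Yudin, 1983]. Let $n=|B|$, $g=\lceil144/\varepsilon^2\rceil$ and $N=\lfloor\varepsilon n/g\rfloor$. Split the first $Ng$ samples into $N$ groups of size $g$.

The *pilot* is the first group average that lies within $\varepsilon/3$ of more than half of the group averages. If there is none, take any fixed point. Let $\Gamma$ be the ball of radius $\varepsilon/2$ around the pilot. Compute $T_\Gamma$ from the remaining $n'\ge(1-\varepsilon)n$ samples, and let $T(B)$ be the projection of $(n/n')T_\Gamma$ onto $n\Theta$.

Suppose $B$ is flat with mean $\theta$. By Chebyshev's inequality, each group average is within $\varepsilon/6$ of $\theta$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, except with probability $e^{-N/8}$. On that event $\theta\in\Gamma$, and Lemma C.1 applies conditionally on the groups. Off that event, $\|T(B)-n\theta\|\le nG$. Thus

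$$\mathbb Ee^{\lambda\|T(B)-n\theta\|}\le\frac{12}\varepsilon\exp\left(\frac{(1+2\varepsilon)\lambda^2n}{2(1-\varepsilon)}\right)+e^{\lambda nG-N/8}.$$

As $N\ge\varepsilon^3n/145-1$, the last term is at most $e^{1/8}$. So (8) holds on flat blocks with $v=1+4\varepsilon$.

In both parts $v\le2$.

### C.2 From blocks to windows

Run Algorithm 1 with

$$z=\sqrt{A/\varepsilon},\qquad m=\lceil2z^2/\lambda_1^2\rceil,\qquad\tau=\frac{\sqrt m}{4z},\qquad\rho=64z.$$

Note that $z^2\ge10$. Fix a window $I$, flat in part (a). All blocks below lie in $I$, so (8) holds for them. A maximum over no blocks is read as $0$.

**Step 1: the clipped samples.** If $\lambda\le\sqrt2z/\sqrt m$, then $\lambda(\tau+G)\le1$. For any set of times $J'$, Lemma A.2 and (4) give

$$\mathbb Ee^{\lambda\|U(J')-\theta(J')\|}\le2e^{|J'|(\lambda^2+\lambda/(4\tau))}\le2e^{(2+\sqrt2)z^2|J'|/m}. \tag{9}$$

This is at most $e^{4z^2}$ for a block of level $0$, and at most $e^{7z^2}$ if $|J'|<2m$.

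**Step 2: one merge.** For a block $B$ of positive level and length $n$, put $a=e(B')+e(B'')$ and $b=T(B)-\theta(B)$. Then $e(B)=a+\mathrm{clip}(b-a,\rho\sqrt n)$ lies on the segment from $a$ to $b$. Hence

$$\|e(B)\|\le\max(\|a\|,\|b\|). \tag{10}$$

If the clip is active, then also

$$\|e(B)\|\le\|b\|+\|b-a\|-\rho\sqrt n\le\|a\|+2\|b\|-\rho\sqrt n.$$

So either $\|e(B)\|\le\|b\|$, or $\|e(B)\|\le\|a\|+\min(0,\,2\|b\|-\rho\sqrt n)$. Using $\min(0,x)\le x/8$,

$$\|e(B)\|\le\max\left(\|b\|,\ \|a\|+\tfrac14\|b\|-8z\sqrt n\right). \tag{11}$$

**Step 3: each block at its own scale.** Fix $u\in[z,\sqrt2z]$ and put $\mu=e^{vu^2/2+A}\le e^{3z^2}$. Let $M_k$ be the maximum of $\mathbb Ee^{u\|e(B)\|/\sqrt{n_k}}$ over blocks of level $k$. By (9), $M_0\le e^{4z^2}$.

Apply (11), then Hölder's inequality with exponents $\sqrt2$ and $4$, which is allowed since $1/\sqrt2+1/4<1$. By independence of the halves and (8),

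$$M_k\le\mu+M_{k-1}^{\sqrt2}\,\mu^{1/4}e^{-8z^2}.$$

If $M_{k-1}\le e^{4z^2}$, the last term is at most $1$. By induction,

$$M_k\le2\mu\le e^{4z^2}\qquad\text{for all }k\ge1. \tag{12}$$

**Step 4: each block at a fixed $\lambda$.** Fix $0<\lambda\le\lambda_1/2$, so that $\lambda\sqrt m<z$. Let $k_0\ge1$ be the least level with $\lambda\sqrt{n_{k_0}}\ge z$.

For a block of level $k<k_0$, Jensen's inequality and Step 3 give $\ln\mathbb Ee^{\lambda\|e(B)\|}\le4z\lambda\sqrt{n_k}$.

For $k\ge k_0$, let $Q_k$ be the maximum of $e^{-v\lambda^2n_k/2}\,\mathbb Ee^{\lambda\|e(B)\|}$ over blocks of level $k$. By (12) with $u=\lambda\sqrt{n_{k_0}}$, we have $Q_{k_0}\le2e^A$. By (10) and (8), $Q_k\le Q_{k-1}^2+e^A$. Induction gives $2Q_k\le(4e^A)^{2^{k-k_0}}$. Since $2^{k-k_0}\le\lambda^2n_k/z^2$ and $\ln(4e^A)\le3A=3\varepsilon z^2$,

$$\ln\mathbb Ee^{\lambda\|e(B)\|}\le\tfrac12(v+6\varepsilon)\lambda^2|B|.$$

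**Step 5: the window.** Choose $k\ge k_0$ with $\rho/\varepsilon\le\lambda\sqrt{n_k}<\sqrt2\rho/\varepsilon$. The terms of $F_k$ are independent. Their contributions to $\ln\mathbb Ee^{\lambda\|F_k\|}$ are at most:

- $\frac12(v+6\varepsilon)\lambda^2|I|$ from the blocks of level at least $k_0$;
- $8z\lambda\sum_{j<k_0}\sqrt{n_j}\le28z^2$ from the lower blocks;
- $7z^2$ from $J$.

By Lemma A.1,

$$\lambda\|Y(I)-\theta(I)\|\le\lambda\|F_k\|+16\rho^2/\varepsilon+\tfrac52\varepsilon\lambda^2|I|.$$

As $F_k$ is independent of the samples before $I$, Definition 2.3 holds with $\kappa=v+11\varepsilon$, $\lambda_0=\lambda_1/2$ and

$$C=35z^2+16\rho^2/\varepsilon=O(\varepsilon^{-2}\ln(1/\varepsilon)).\qquad∎$$

## D Proof of Theorem 3.3

Let $I=(0,n]$. Jensen's inequality with $\lambda=n^{-1/2}$ gives $\mathbb E|Y(I)-\theta(I)|=O(\sqrt n)$, uniformly over the streams for which the guarantee covers $I$.

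Let $P$ be the marginal law of an admissible i.i.d. stream. Let $Q$ be a law for which $\mathbb E_{Q^n}Y(I)=n\,\mathbb E_QX+o(n)$. The Donsker–Varadhan inequality states that $\mathbb E_{Q^n}Z\le n\,\mathrm{KL}(Q\|P)+\ln\mathbb E_{P^n}e^Z$. Apply it to $Z=\lambda(Y(I)-n\,\mathbb E_PX)$ and let $n\to\infty$:

$$\lambda(\mathbb E_QX-\mathbb E_PX)-\mathrm{KL}(Q\|P)\le\kappa\lambda^2/2,\qquad0\le\lambda\le\lambda_0. \tag{13}$$

**Part (a).** Take $P=N(0,1)$ and $Q=N(\lambda,1)$ with $\lambda$ small.

**Part (b).** Fix $y>0$ and put $a=1/(1+y+y^2/2)$. Let

$$X=\sqrt{1-a}\,S+(y/\lambda)Z,$$

where $S\in\{-1,1\}$ and $Z\in\{0,1\}$ are independent.

- Under $P$, let $\mathbb ES=0$ and $\mathbb EZ=a\lambda^2/y^2$. The variance of $X$ is at most $1$.
- Under $Q$, let $\mathbb ES=\lambda\sqrt{1-a}$ and $\mathbb EZ=\lambda^2/y^2$.

Conditionally on all the signs, a $Q$-stream has independent terms with variance at most $1$ and means $\sqrt{1-a}\,S_t+\lambda/y$. For small $\lambda$ these means lie in $[-1,1]$, so the conditioned stream is admissible. The filter covers all windows, so averaging the uniform $O(\sqrt n)$ bound over the signs shows that (13) applies to $Q$.

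As $\lambda\to0$,

$$\mathbb E_QX-\mathbb E_PX=(1-a)(1+1/y)\lambda,\qquad\mathrm{KL}(Q\|P)=\lambda^2\left(\frac{1-a}2+\frac{\ln(1/a)-1+a}{y^2}\right)+o(\lambda^2).$$

Substituting into (13) gives

$$\frac\kappa2\ge\frac{(1-a)(1+y+y^2/2)-\ln(1/a)}{y^2}=\frac12+\frac{y-\ln(1+y+y^2/2)}{y^2}.$$

Negative $y$ do not contribute to (1), because $e^y\le1+y+y^2/2$ for them. Hence $\kappa\ge\kappa_\star$.

**Part (c).** Let $P$ put mass $G^{-2}$ at $G/2$ and the rest at $-G/2$. Let $Q$ be the point mass at $G/2$. If $\lambda=4\ln(G)/G$ were at most $\lambda_0$, then (13) would give $3\ln G-2\ln G\le8\kappa\ln^2(G)/G^2$. This contradicts $G^2>8\kappa\ln G$.

**Part (d).** Fix an integer $h\ge\lambda_0^{-2}$ and a large number $L$, and put $x=\sqrt{Lh}$. Let $I_1,I_2,\dots$ be consecutive windows of length $h$, and toss independent fair coins $\omega_j\in\{0,1\}$. If $\omega_j=0$, the samples in $I_j$ are zero. If $\omega_j=1$, each equals $x$ with probability $x^{-2}$ and is zero otherwise. For each $\omega$ this stream is admissible.

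Put $e_j=Y(I_j)-\theta(I_j)$. The case $q=1$ with $\lambda_1=h^{-1/2}$ shows that $\mathbb E[e_j^4\,|\,\omega]\le M^4h^2$, with $M$ independent of $L$. Let $b_j=\mathbb E[e_j\,|\,\omega_j=0]$, so that $|b_j|\le M\sqrt h$.

Given $\omega_j=1$, the window contains a nonzero sample with some probability $p\le1/L$. Conditionally on containing none, causality shows that $Y(I_j)$ has the same law as when $\omega_j=0$. By Hölder's inequality,

$$\mathbb E[e_j\,|\,\omega_j=1]\le(1-p)(b_j-h/x)+M\sqrt h\,p^{3/4}.$$

Therefore, for $L$ large,

$$2\,\mathbb E[(1-2\omega_j)e_j]\ge\sqrt h\left((1-1/L)L^{-1/2}-M/L-ML^{-3/4}\right)=:2\eta>0.$$

Given $\omega$, apply the hypothesis with $\lambda_j=\lambda(1-2\omega_j)$. Use Jensen's inequality and average over $\omega$. This gives $\varphi(q)\ge q(\lambda\eta-\kappa\lambda^2h/2)$, and the bracket is positive for small $\lambda$. ∎

## E Proofs from Section 4

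### E.1 Proof of Corollary 4.1

By (2) and a union bound, with probability at least $1-\delta$ the ball of every flat window contains its mean. On this event no alarm is raised while $(t_0,t]$ is flat. This proves (i).

For (ii), fix $\eta>0$, put $\kappa=1+\varepsilon$, and let $\mathcal D=\lceil(2\kappa+\eta)\sigma^2\Delta^{-2}\ln n\rceil$. The radius for $(0,n]$ tends to $0$.

For $(n,n+\mathcal D]$, the second argument of $r$ is $(1+o(1))\ln n$. The unconstrained minimizer in (2) is eventually below $\Delta/\sigma^2\le\lambda_0$. So this radius tends to $\Delta\sqrt{2\kappa/(2\kappa+\eta)}<\Delta$.

By (2), with probability at least $1-\delta'$ both centres are within $o(1)$ of their means. The two balls are then disjoint for large $n$. So an alarm is raised by time $n+\mathcal D$, and by (i) none is raised by time $n$. ∎

### E.2 Proof of Corollary 4.2

For $\lambda>1/(10G)$, the bound $\|Y_t-\theta_t\|\le5G$ gives $\lambda\|Y(I)-\theta(I)\|\le50G^2\lambda^2|I|$. Together with Theorem 3.1, the conditional exponential moment is at most $\exp(50G^2\lambda^2|I|+3)$ for all $\lambda\ge0$.

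Put $Z_I=\|Y(I)-\theta(I)\|^2/(400G^2|I|)$. Conditionally on the past, $\mathbb P[e^{Z_I}>u]\le e^3u^{-2}$ for $u\ge1$, and so $\mathbb Ee^{Z_I}\le2e^{3/2}\le9$. There are at most $N^q$ partitions of $(0,N]$ into $q$ windows. By Markov's inequality and a union bound, with probability at least $1-\delta$ every partition satisfies

$$\sum_{j=1}^qZ_{I_j}\le q\ln(18N)+\ln(1/\delta).$$

Given $f$, apply this to the common refinement of the pieces of $f$ and $\widehat\theta$. By the Cauchy–Schwarz inequality,

$$2\langle Y-\theta,\widehat\theta-f\rangle\le\tfrac14\|\widehat\theta-f\|^2+p\,\big(q(\widehat\theta)+q(f)\big)+1600G^2\ln(1/\delta).$$

The definition of $\widehat\theta$ gives

$$\|\widehat\theta-\theta\|^2+p\,q(\widehat\theta)\le\|f-\theta\|^2+p\,q(f)+2\langle Y-\theta,\widehat\theta-f\rangle.$$

Combine the two displays and use $\|\widehat\theta-f\|^2\le2\|\widehat\theta-\theta\|^2+2\|f-\theta\|^2$. ∎
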